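\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{algorithm,algpseudocode,array,cite,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{The copy complexity of soft PCA measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum soft principal component analysis (PCA) applies a Fermi--Dirac filter of a covariance operator as a measurement on a test state. Each measurement consumes copies of a state that encodes the training data. We determine how many copies are needed, in the worst case over feature dimensions and over data sets of total variance at most $V$. At temperature $T$, threshold $\mu$ and error $\eps$ in the acceptance probability, the optimum is
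\[
(1+o(1))\,\frac{V}{T^2\,\eps\,\ln^2(1/\eps)}
\]
in the limit $\eps\to0$ with $T\ll\mu\ll V$ and $T\ln(1/\eps)\ll V$. This improves the known $O(1/(T^2\eps))$ bound, and the leading constant cannot be lowered. It is a case of a formula that gives the asymptotic cost, in the corresponding regime, of every sufficiently regular symmetric sigmoid with tail $O(u^{-a})$ for some $a>2$.

If the filtered state is also required, the logarithmic saving disappears and the cost is $\Theta(V/(T^2\eps))$. A different regularizer gives an exponential saving in precision: the arctangent filter, which has heavier tails, needs at most $\lceil4T^{-2}\ln(2/\eps)\rceil$ copies. The lower bounds concern measurements programmed by copies. They do not cover signed estimators or access to the inverse of the data-loading circuit.
\end{abstract}

\tableofcontents

\section{Introduction}

Many uses of PCA only ask whether a new input lies in the dominant directions of a data set. Yuan, Minervini, Wilde and Liu~\cite{YMWL} answer this question with a quantum measurement and never compute an eigenvector. Building on Fermi--Dirac thermal measurements~\cite{LW}, they accept a test state $\rho$ with probability $\Tr(M\rho)$, where
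\[
M=\bigl(\I+e^{(\mu\I-C)/T}\bigr)^{-1}
\]
and $C$ is the centered covariance of the training states. Their circuit uses density matrix exponentiation~\cite{LMR}. With the width of its control state fixed, one run at error $\eps$ consumes $O(1/(T^2\eps))$ copies of a state encoding the data. This factor multiplies every calibration and inference cost in their framework.

It is natural to ask whether this factor is necessary. Density matrix exponentiation is optimal for simulating an evolution~\cite{Kimmel,Go}, but a score requires only one output bit. Sharp measurements programmed by pure states have errors of order $1/n$ with $n$ copies~\cite{FDF,Chabaud}, but the Fermi--Dirac filter is analytic and lies strictly between zero and one. For classical coins, such functions can be simulated with exponentially small error~\cite{NP}. The known results therefore leave room for a large improvement.

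We show that the cost is set by the tail of the filter. For a sigmoid $F$, consider the effect $F((C-\mu\I)/T)$ and put
\begin{equation}\label{eq:Lambda}
\Lambda_F(\eps)\coloneqq\max_{u\ge1}\ \frac1{u^2\,(F(-u)+\eps)} .
\end{equation}
Suppose that $F$ is symmetric and regular in the sense of Definition~\ref{def:profile}, with $F(-u)=O(u^{-a})$ for some $a>2$. Suppose also that $T\ll\mu\ll V$ and that $T$ times the maximizer in Eq.~\eqref{eq:Lambda} is much smaller than $V$. Then the optimal number of copies, for data with $\Tr C\le V$, is asymptotic to $V\Lambda_F(\eps)/T^2$ as $\eps\to0$. For the Fermi--Dirac filter, $\Lambda_F(\eps)\sim1/(\eps\ln^2(1/\eps))$.

The lower bound comes from not knowing the eigenvectors. With $n$ copies, spectral weight $w$ at distance $\Delta$ from an eigenvalue leaks into the outcome for that eigenvalue with probability about $w/(n\Delta^2)$. The tail of the filter and the permitted error must together accommodate this leakage. The upper bound shows that there is no other obstruction. We measure an average of swap operators, use a few auxiliary runs to cancel its bias to arbitrary order, and prove that the corrected response is still a probability.

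The same mechanism suggests how to avoid a polynomial dependence on $1/\eps$, namely by choosing a filter whose tail absorbs the leakage. We construct a circuit whose outcome is an eigenvalue of $C$ plus Cauchy noise, up to an error exponentially small in $nT^2$.

Sec.~\ref{sec:model} defines the problem. Sec.~\ref{sec:lower} proves the lower bound and Sec.~\ref{sec:upper} gives the matching protocol. Sec.~\ref{sec:variants} treats filtered states and the Cauchy circuit. Sec.~\ref{sec:comparison} compares the results and techniques with earlier work, and Sec.~\ref{sec:discussion} discusses their scope.

\section{Soft PCA as a Measurement Programmed by Copies}
\label{sec:model}

A data set is a list of unit vectors $\ket{\phi_1},\dots,\ket{\phi_N}$ in a finite-dimensional feature space $\mathcal H$. As in~\cite{YMWL}, its mean, covariance and data state are
\begin{equation}
\ket m=\frac1N\sum_i\ket{\phi_i},\qquad
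C=\frac1N\sum_i\ketbra{\phi_i}-\ketbra m,\qquad
\ket\Omega=\frac1{\sqrt N}\sum_i\ket i\ket{\phi_i}.
\end{equation}
The thermal measurement circuit of~\cite{YMWL} accesses the data through two copies of $\ket\Omega$ per round, one of which is first rotated by a known unitary. We allow arbitrary joint operations on such copies. Throughout, $0<T\le V\le1$.

\begin{definition}[Admissible profile]\label{def:profile}
A smooth increasing function $F:\R\to(0,1)$ is admissible if $F(-u)=1-F(u)$, $F(+\infty)=1$, and $F^{(j)}(u)=o(u^{-2})$ as $|u|\to\infty$ for every $j\ge1$.
\end{definition}

Examples are the Fermi--Dirac profile $(1+e^{-u})^{-1}$, the Gaussian distribution function, and the Student distribution function with $a>1$ degrees of freedom.

\begin{definition}[Copy complexity]\label{def:cost}
Let $f:[0,1]\to[0,1]$ be continuous. We say that $n$ copies implement $f$ with error $\eps$ if, for every $N$ and $\mathcal H$, there is an effect $0\preceq\mathsf E\preceq\I$ on a test register and $n$ data states such that
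\begin{equation}
\bigl\|\bra{\Omega^{\otimes n}}\mathsf E\ket{\Omega^{\otimes n}}-f(C)\bigr\|\le\eps
\qquad\text{whenever }\Tr C\le V .
\end{equation}
The least such $n$ for $f(\lambda)=F((\lambda-\mu)/T)$ is denoted $n_F(\eps)$.
\end{definition}

The norm is the operator norm, so $\eps$ bounds the error in the acceptance probability of every test state. Preparation of the test state is not counted.

\begin{proposition}[Centering with one selector]\label{prop:center}
Let $\ket+=N^{-1/2}\sum_i\ket i$ and $Q=\I-\ketbra+$. Let $S=Q\otimes\mathrm{SWAP}$, where $Q$ acts on the index register and the swap exchanges the feature and test registers. Then
\begin{equation}
\Tr_{\rm idx}\bigl(Q\ketbra\Omega\bigr)=C,\qquad
\bra\Omega S\ket\Omega=C,\qquad
\bra\Omega S^2\ket\Omega=(\Tr C)\,\I .
\end{equation}
\end{proposition}

\begin{proof}
The first identity follows from $(\bra+\otimes\I)\ket\Omega=\ket m$. The others follow from $\Tr_2[\mathrm{SWAP}(\I\otimes C)]=C$ and $S^2=Q$.
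\end{proof}

The second moment of this generator is the total variance. This is the origin of the factor $V$ in our upper bounds.

\section{Lower Bound from an Unknown Eigenbasis}
\label{sec:lower}

\subsection{Removing the index register}

Let $\mathcal H=\mathbb C^d\oplus\mathbb C\ket0$, with $U(d)$ acting on the first summand. For $C\succeq0$ on $\mathbb C^d$ with $\Tr C\le V$, define
\begin{equation}
\sigma_C\coloneqq C+(1-\Tr C)\ketbra0 .
\end{equation}

\begin{proposition}[Reduction to covariant protocols]\label{prop:reduction}
Suppose that $n$ copies implement $f$ with error $\eps$. Then for every $d$ there is a $U(d)$-invariant effect on $\mathcal H^{\otimes(n+1)}$ which, with program $\sigma_C^{\otimes n}$, implements $f(C)$ with error $\eps$ for all such $C$. The same reduction, with a covariant protocol and error measured in diamond distance, holds for any target two-outcome instrument that is continuous and unitarily covariant in $C$.
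\end{proposition}

\begin{proof}
Let $\tau=\Tr C>0$; the case $C=0$ follows by continuity. Draw independent vectors $\zeta_1,\dots,\zeta_N$ as follows. Choose a unit eigenvector of $C$ with probability proportional to its eigenvalue, and multiply it by a uniform phase. Set
\[
\ket{\phi_i}=\sqrt{1-\tau}\,\ket0+\sqrt\tau\,\ket{\zeta_i}.
\]
The covariance of this data set has trace at most $\tau$ and converges in probability to $C$ as $N\to\infty$.

Put $\ket{\Omega_1}=N^{-1/2}\sum_i\ket i\ket{\zeta_i}$. Then
\[
\ket\Omega^{\otimes n}=\sum_{l=0}^n\sqrt{\tbinom nl\tau^l(1-\tau)^{n-l}}\;G_l\ket{\Omega_1}^{\otimes l},
\]
where the fixed isometry $G_l$ inserts $n-l$ copies of $\ket+\ket0$ in a uniform superposition of positions. Averaging over the phases removes all coherence between different values of $l$.

Except for a component of squared norm at most $n^2/N$, the indices in $\ket{\Omega_1}^{\otimes l}$ are distinct. The distinct part is a uniform superposition, over $l$-element sets $I$, of the vectors $B_I\bigotimes_{i\in I}\ket{\zeta_i}$. Here $B_I$ is the fixed isometry that attaches the labels in $I$ and symmetrizes. Averaging removes all coherence between different sets, and the average of $\bigotimes_{i\in I}\ketbra{\zeta_i}$ is $(C/\tau)^{\otimes l}$.

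Hence a channel independent of $C$ prepares $\E\,\ketbra\Omega^{\otimes n}$ from $\sigma_C^{\otimes n}$, with an error that vanishes as $N\to\infty$. It measures which copies lie in $\mathbb C^d$, keeps these $l$ copies, and applies $G_lB_I$ for a uniformly random $I$. Composing with the given protocol yields error $\eps+o(1)$ for each $C$. The composed protocols lie in a compact set independent of $N$, and any limit point has error at most $\eps$. Averaging it over $U(d)$ does not increase the error, because the target is covariant.
\end{proof}

\subsection{The leakage inequality}

Our hard instances have two eigenvalues. Let $e_0,\dots,e_r$ be an orthonormal basis of $\mathbb C^{r+1}$ and take
\begin{equation}\label{eq:instance}
C=x\ketbra{e_0}+yP,\qquad P=\sum_{j=1}^r\ketbra{e_j},\qquad r=\Bigl\lfloor\frac{V-x}y\Bigr\rfloor,
\end{equation}
where $x\ge0$, $y>0$, $x\ne y$ and $x+y\le V$. Note that $ry\ge V-x-y$.

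Let $A_j=\ket{e_0}\!\bra{e_j}$, and let $\widehat A_j$ be its sum over the $n$ program registers. Since $A_j\sigma_C=yA_j$ and $\sigma_CA_j=xA_j$,
\begin{equation}\label{eq:rld}
[\widehat A_j,\sigma_C^{\otimes n}]=\frac{y-x}y\,\widehat A_j\,\sigma_C^{\otimes n}.
\end{equation}
For a purification $\ket\omega$ of $\sigma_C^{\otimes n}$, define
\begin{equation}\label{eq:vectors}
\ket\alpha=\ket{e_0}\otimes\ket\omega,\qquad
\ket\xi=\sum_{j=1}^r\ket{e_j}\otimes\widehat A_j\ket\omega .
\end{equation}
These vectors are orthogonal. Also $\|\xi\|^2=rny$, because $\Tr(A_j\sigma_C)=0$ and $\Tr(A_j^\dagger A_j\sigma_C)=y$.

\begin{proposition}[Leakage inequality]\label{prop:leak}
Let $\mathsf E$ be an invariant effect with program $\sigma_C^{\otimes n}$. Let $g_x$ be its acceptance probability on $e_0$, and let $g_y$ be its common acceptance probability on $e_1,\dots,e_r$. Then
\begin{equation}\label{eq:leak}
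n\,g_x(1-g_x)\ \ge\ ry\left(\frac{g_y-g_x}{y-x}\right)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $M=\Tr_{\rm prog}[\mathsf E(\I\otimes\sigma_C^{\otimes n})]$. Differentiating the invariance of $\mathsf E$ gives
\[
[A,M]=\Tr_{\rm prog}\bigl[\mathsf E\,(\I\otimes[\widehat A,\sigma_C^{\otimes n}])\bigr]
\]
for skew-Hermitian $A$ on $\mathbb C^{r+1}$, and hence for all $A$ by complex linearity. Take $A=A_j$, evaluate between $\bra{e_0}$ and $\ket{e_j}$, and sum over $j$. By Eq.~\eqref{eq:rld},
\[
r(g_y-g_x)=\frac{y-x}y\,\bra\alpha\mathsf E\ket\xi=\frac{y-x}y\,\bra\alpha(\mathsf E-g_x)\ket\xi .
\]
Since $\mathsf E^2\preceq\mathsf E$, we have $\|(\mathsf E-g_x)\alpha\|^2\le g_x(1-g_x)$. The Cauchy--Schwarz inequality now gives Eq.~\eqref{eq:leak}.
\end{proof}

Summing over $j$ before applying Cauchy--Schwarz is essential. It produces the total weight $ry\approx V$, where a single rotation would give only $y$.

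\begin{theorem}[Lower bound for a soft filter]\label{thm:lower}
Let $F$ be admissible. For all $u>0$ and $0\le L<\mu/T$ with $2\mu+Tu\le V$,
\begin{equation}\label{eq:lower}
n_F(\eps)\ \ge\ \frac{V-2\mu-Tu}{T^2}\cdot
\frac{\bigl(F(u)-F(-L)-2\eps\bigr)_+^2}{(u+L)^2\,\bigl(F(-u)+\eps\bigr)} .
\end{equation}
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:reduction} and~\ref{prop:leak} with $x=\mu+Tu$ and $y=\mu-TL$. The error condition gives $1-g_x\le F(-u)+\eps$ and $g_x-g_y\ge F(u)-F(-L)-2\eps$.
\end{proof}

\section{An Optimal Soft PCA Measurement}
\label{sec:upper}

We first expand the bias of a collective measurement to arbitrary order. We then cancel the bias and check that the result is a valid acceptance probability. Implicit constants in this section may depend on $F$, on the expansion order $R$, and on the slack $\gamma$ below. They never depend on $n,T,V,\mu$, the dimension, or the data.

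\subsection{Collective swap measurement}

Let $S_j$ be the operator of Proposition~\ref{prop:center} on the test register and the $j$th copy, and write $\ket\omega=\ket\Omega^{\otimes n}$ in this section. We measure
\begin{equation}
J_n\coloneqq\frac1n\sum_{j=1}^nS_j .
\end{equation}
In scaled variables,
\begin{equation}
X\coloneqq\frac{J_n-\mu}T=X_0+W,\qquad X_0=\frac{C-\mu}T,\qquad W=\frac1{nT}\sum_j(S_j-C).
\end{equation}
The expansion parameter is
\begin{equation}
\kappa\coloneqq\frac V{nT^2},
\end{equation}
which we assume is at most one. Since $T\le V$, we have $1/(nT)\le\kappa$.

Let $\nu$ be the measure that puts mass $\lambda/V$ at $(\lambda-\mu)/T$ for each eigenvalue $\lambda$ of $C$, counted with multiplicity. Its total mass is at most one. Fix $\chi_0\in C_c^\infty(\R)$ with $\chi_0(s)=s$ on $[0,1]$, and set $\chi(u)=\chi_0((\mu+Tu)/V)$, so that $C=V\chi(X_0)$.

We use divided differences in the Hermite--Genocchi form
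\begin{equation}\label{eq:HG}
h[z_0,\dots,z_k]=\int_{\Delta_k}h^{(k)}\Bigl(\sum_ls_lz_l\Bigr)\,ds,
\end{equation}
where $\Delta_k$ is the standard simplex, of volume $1/k!$. An \emph{elementary operation} in the variable $u$ is a map
\begin{equation}\label{eq:elementary}
(Dh)(u,v_1,\dots,v_r)=c\,\chi(u)^{a_0}\prod_{i=1}^r\chi(v_i)^{a_i}\;h[u,z_1,\dots,z_{k-1},u].
\end{equation}
Here $k\ge2$, $|c|\le1$, the $a_i$ are nonnegative integers, the $v_i$ are new variables, and each $z_l$ is one of $u,v_1,\dots,v_r$.

\begin{proposition}[Bias expansion]\label{prop:expansion}
For every function $h$, the operator $\bra\omega h(X)\ket\omega$ is a function of $X_0$. Denote its value at an eigenvalue $u$ by $\mathcal P_nh(u)$. For every integer $R\ge2$ there are $O(1)$ elementary operations $D$, independent of the data and with $k,r,a_i=O(1)$, such that
\begin{equation}\label{eq:expansion}
\begin{split}
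\mathcal P_nh(u)={}&h(u)+\kappa\int h[u,u,v]\,\nu(dv)-\frac\kappa2V\chi(u)^2h''(u)\\
&+\kappa^2\sum_D\int Dh\;d\nu^{\otimes r}
+O(\kappa^R)\bigl(\|h^{(2R)}\|_2+\|h^{(2R+1)}\|_2\bigr)
\end{split}
\end{equation}
for every smooth $h$ whose derivatives of positive order lie in $L^2(\R)$.
\end{proposition}

\begin{proof}
Consider the partial expectation in $\omega$ of a product of operators $S_j$ and functions of $C$ on the test register. The selectors $Q_j$ commute with all factors. By Proposition~\ref{prop:center}, each copy that occurs contributes the unnormalized state $C$. Tracing through the swaps leaves one open strand, joining the input and output of the test register, and some closed loops. The open strand contributes a function of $C$. Each loop contributes a trace, which contains a factor $C$ because the loop passes through a copy. Since $h(X)$ is a polynomial in $X$, the first claim follows.

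Now consider a moment with $k$ factors $W$,
\begin{equation}\label{eq:moment}
\bra\omega e^{it_0X_0}We^{it_1X_0}\cdots We^{it_kX_0}\ket\omega .
\end{equation}
Expand each $W$ as a sum over copies. A term in which some copy occurs exactly once vanishes, because $\bra\Omega(S-C)\ket\Omega=0$. Group the other terms by the partition of $\{1,\dots,k\}$ recording which copies coincide. A partition with $p\le k/2$ blocks occurs at most $n^p$ times.

Expand each $S_j-C$ into its two summands. Every block supplies at least one factor $C$, either through its copy or through a summand $-C$. By the strand description, each resulting term has, at the eigenvalue $u$, the value
\[
\pm V^{p'}\int\chi(u)^{a_0}\prod_{i=1}^r\chi(v_i)^{a_i}\;e^{i\sum_lt_lz_l}\;\nu^{\otimes r}(dv),\qquad p'\ge p .
\]
Here $r$ is the number of loops and $z_l$ is the variable of the strand carrying $e^{it_lX_0}$. The two outer exponentials lie on the open strand, so $z_0=z_k=u$. The total coefficient of this term has modulus at most
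\begin{equation}\label{eq:counting}
\frac{(nV)^p}{(nT)^k}=\frac{\kappa^p}{(nT)^{k-2p}}\le\kappa^{k-p}\le\kappa^{\lceil k/2\rceil}.
\end{equation}
In particular, Eq.~\eqref{eq:moment} has norm $O(\kappa^{\lceil k/2\rceil})$.

Iterating Duhamel's formula gives
\[
\begin{split}
e^{itX}={}&\sum_{k<2R}(it)^k\int_{\Delta_k}e^{its_0X_0}W\cdots We^{its_kX_0}\,ds\\
&+(it)^{2R}\int_{\Delta_{2R}}e^{its_0X}We^{its_1X_0}\cdots We^{its_{2R}X_0}\,ds .
\end{split}
\]
Apply the last integrand to $\ket\psi\ket\omega$ with $\|\psi\|=1$. The leftmost factor is unitary, so the squared norm of the result is a moment with $4R$ factors $W$. The partial expectation of the remainder therefore has norm $O(|t|^{2R}\kappa^R)$.

Write $h'(z)=\int\varphi(t)e^{itz}dt$, so that $h(z)=h(0)+\int\varphi(t)(e^{itz}-1)/(it)\,dt$. By Cauchy--Schwarz and Plancherel,
\[
\int|t|^{2R-1}|\varphi(t)|\,dt=O\bigl(\|h^{(2R)}\|_2+\|h^{(2R+1)}\|_2\bigr),
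\]
which gives the stated remainder. By Eq.~\eqref{eq:HG}, the terms of order $k$ become divided differences of $h$. The term $k=1$ vanishes. The terms $k\ge3$ are $\kappa^2$ times elementary operations, by Eq.~\eqref{eq:counting}. Finally, the displayed terms of order $\kappa$ follow from
\[
\bra\omega We^{itX_0}W\ket\omega=\frac1{nT^2}\Bigl(\Tr(Ce^{itX_0})\,\I-C^2e^{itX_0}\Bigr).\qedhere
\]
\end{proof}

Thus, on any test state, the scaled outcome $\hat u$ has the following law: draw an eigenvalue $u$ of $X_0$ by the Born rule, then apply the Markov kernel $\mathcal P_n$. It suffices to analyze each $u$ separately.

\subsection{Bias removal with covariance probes}

The bias depends on the unknown measure $\nu$. We sample it using the covariance probe $C/\Tr C$ of~\cite{YMWL}. First we identify a class of functions preserved by the expansion.

\begin{definition}[Regular and localized functions]
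A smooth function $h(u,v_1,\dots,v_r)$ is regular if it and all its partial derivatives are $O(1)$, and every partial derivative involving a variable $z$ has $L^2(dz)$ norm $O(1)$, uniformly in the other variables. It is localized if, in addition, it and all its partial derivatives are $O((1+u^2)^{-1})$. The constants may depend on the order of the derivative.
\end{definition}

\begin{proposition}[Closure and tails]\label{prop:closure}
An elementary operation in any one variable maps localized functions to localized functions. For admissible $F$, every $DF$ is localized, and
\begin{equation}\label{eq:sharp-tail}
\limsup_{|u|\to\infty}\ u^2\sup_v\bigl|F[u,u,v]\bigr|\le1 .
\end{equation}
\end{proposition}

\begin{proof}
The function $F$ is regular. So is $\chi$, since $\|\chi^{(j)}\|_2=O((T/V)^{j-1/2})$ for $j\ge1$. By the product rule, multiplication by a regular function preserves both properties. It remains to treat the divided difference in Eq.~\eqref{eq:elementary}.

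In Eq.~\eqref{eq:HG}, each variable $z$ enters the argument with some total weight $s\in[0,1]$. A derivative in $z$ produces a factor $s$, while the change of variables in $L^2(dz)$ costs $s^{-1/2}$. Hence divided differences preserve regularity. If they are taken in a variable other than $u$, they also preserve the decay in $u$.

Suppose they are taken in $u$, and suppress the other variables. Put
\begin{equation}\label{eq:G}
G(u,z)=h[u,u,z]=\int_0^1(1-s)\,h''\bigl(u+s(z-u)\bigr)\,ds
=\frac{h(z)-h(u)}{(z-u)^2}-\frac{h'(u)}{z-u}.
\end{equation}
Whether $h$ is localized or equal to $F$, it is bounded and its derivatives of positive order are $O((1+u^2)^{-1})$. Use the integral when $|z-u|\le(1+|u|)/2$ and the last expression otherwise. This shows that $G$ and all its partial derivatives are $O((1+u^2)^{-1})$, uniformly in $z$. Since $h[u,z_1,\dots,z_{k-1},u]$ is a divided difference of $G(u,\cdot)$, it obeys the same bounds.

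For Eq.~\eqref{eq:sharp-tail}, fix $\delta\in(0,1)$. If $|v-u|\le(1-\delta)|u|$, the integral in Eq.~\eqref{eq:G} is $o(u^{-2})$. Otherwise the last expression has modulus at most $(1-\delta)^{-2}u^{-2}+o(u^{-2})$. Let $\delta\to0$.
\end{proof}

Set $n'=\lceil n\sqrt\kappa\,\rceil$. An \emph{auxiliary run} measures $Q$ on $n'$ fresh copies and records the weight $w=l/(n'V)$, where $l$ is the number of outcomes $Q=1$. If $l\ge1$, it takes one of these feature registers as a test state, measures $J_{n'}$ with $n'$ further copies, and records the scaled outcome $\hat v$. If $l=0$, it sets $\hat v=0$. By Proposition~\ref{prop:center},
\begin{equation}\label{eq:aux}
\E\,[w\,h(\hat v)]=\int\mathcal P_{n'}h\;d\nu .
\end{equation}
The expansion parameter of this run is $V/(n'T^2)\le\sqrt\kappa$. It also follows that $n'V\ge n'T^2/V\ge\kappa^{-1/2}$.

For a function $h(u,v_1,\dots,v_r)$ and independent auxiliary runs, write
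\begin{equation}
\bar h(u)=\int h\;d\nu^{\otimes r},\qquad
\hat h=w_1\cdots w_r\;h(\hat u,\hat v_1,\dots,\hat v_r).
\end{equation}

\begin{proposition}[Corrected response]\label{prop:debias}
For admissible $F$ and every $R\ge2$, there are $O(1)$ localized functions $h_i$, independent of the data and in $O(1)$ variables, such that
\begin{equation}\label{eq:response}
Y=F(\hat u)-\kappa\,w_1F[\hat u,\hat u,\hat v_1]+\frac\kappa2V\chi(\hat u)^2F''(\hat u)+\kappa^{3/2}\sum_i\hat h_i
\end{equation}
satisfies $\E Y=F(u)+O(\kappa^R)$ at every eigenvalue $u$ of $X_0$.
\end{proposition}

\begin{proof}
Let $h$ be localized. Use independence and Eq.~\eqref{eq:aux}, and apply Proposition~\ref{prop:expansion} with order $2R$ to each of the $r+1$ variables in turn. Regularity makes each remainder uniform in the other variables. The remaining kernels and integrals do not increase a uniform bound. By Proposition~\ref{prop:closure},
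\begin{equation}\label{eq:step}
\E\hat h=\bar h(u)+\sqrt\kappa\sum_j\bar g_j(u)+O(\kappa^R)
\end{equation}
for $O(1)$ localized functions $g_j$ that do not depend on the data.

By Eqs.~\eqref{eq:expansion} and~\eqref{eq:step}, the first three terms of Eq.~\eqref{eq:response} have bias $\kappa^{b}\sum_j\bar g_j(u)+O(\kappa^R)$, with $b=3/2$ and a new list of localized $g_j$. Subtracting $\kappa^b\sum_j\hat g_j$ leaves a bias of the same form with $b+1/2$ in place of $b$. Repeat until $b\ge R$.
\end{proof}

\subsection{Optimal copy complexity}

Algorithm~\ref{alg:main} turns the response into a measurement. Its quantum steps do not involve $\mu$, so the threshold can be chosen after the outcomes are recorded.

\begin{algorithm}[ht]
\caption{Soft PCA measurement by collective swaps}
\label{alg:main}
\begin{algorithmic}[1]
\Require Test state, copies of $\ket\Omega$, parameters $F,T,V,\mu,n,R$, and offset $\eps'$.
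\State Measure $J_n$ on the test state and $n$ copies.
\State Perform the $O(1)$ auxiliary runs needed in Proposition~\ref{prop:debias}.
\State Compute $Y$ from Eq.~\eqref{eq:response}.
\State Accept with probability $\eps'+(1-2\eps')Y$, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for a soft filter]\label{thm:upper}
Let $F$ be admissible and $\gamma>0$. There is $\eps_0=\eps_0(F,\gamma)>0$ such that, for all $\eps<\eps_0$, all $0<T\le V\le1$ and all $\mu\in\R$,
\begin{equation}
n_F(\eps)\le\frac V{T^2}\max\bigl\{(1+\gamma)\Lambda_F(\eps),\ \eps^{-\gamma}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Assume $\gamma\le1/2$ and run Algorithm~\ref{alg:main} with
\[
n=\Bigl\lceil\frac V{T^2}\max\{(1+6\gamma)\Lambda_F(\eps),\eps^{-\gamma}\}\Bigr\rceil,\qquad
R=\lceil2/\gamma\rceil,\qquad\eps'=(1-\gamma)\eps .
\]
Then $\kappa\le\eps^\gamma$ and $\kappa^R\le\eps^2$. Let $\mathcal G$ be the event that all weights are at most $1+\gamma$. Since $n'V\ge\kappa^{-1/2}$, the Chernoff bound gives $\Pr(\mathcal G^c)=O(e^{-\gamma^2/(3\sqrt\kappa)})$.

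We claim that no clipping occurs on $\mathcal G$. By Eq.~\eqref{eq:sharp-tail}, the decay of $F''$, and localization of the $h_i$, there is a fixed $u_0\ge1$ such that, for small $\eps$ and $|\hat u|\ge u_0$,
\[
|Y-F(\hat u)|\le\frac{(1+2\gamma)\kappa}{\hat u^2}
\le\frac{1+2\gamma}{1+6\gamma}\bigl(F(-|\hat u|)+\eps\bigr)
\le F(-|\hat u|)+\eps' .
\]
The middle step is the definition of $\Lambda_F$. For $|\hat u|<u_0$ the left side is $O(\kappa)$, which is less than $F(-u_0)$ for small $\eps$. Since $F(-|\hat u|)=\min\{F(\hat u),1-F(\hat u)\}$, both cases give $-\eps'\le Y\le1+\eps'$. This proves the claim.

Each weight has second moment at most $2$, so $\E Y^2=O(1)$. By Cauchy--Schwarz, clipping on $\mathcal G^c$ changes the mean by $O(\kappa^R)$. The acceptance probability at each eigenvalue is therefore within $\eps'+O(\eps^2)\le\eps$ of $F(u)$. The implemented effect is a function of $C$, so this is an operator-norm bound.

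The total number of copies is $n+O(n')=n(1+O(\sqrt\kappa))$. Running the argument with $\gamma/8$ in place of $\gamma$ gives the statement.
\end{proof}

\begin{theorem}[Asymptotically exact copy complexity]\label{thm:main}
Let $F$ be admissible with $F(-u)=O(u^{-a})$ for some $a>2$, and let $u_\eps$ be a maximizer in Eq.~\eqref{eq:Lambda}. Along any sequence of positive parameters with
\begin{equation}\label{eq:regime}
\eps\to0,\qquad T/\mu\to0,\qquad \mu/V\to0,\qquad Tu_\eps/V\to0,
\end{equation}
we have
\begin{equation}
n_F(\eps)=(1+o(1))\,\frac V{T^2}\,\Lambda_F(\eps).
\end{equation}
\end{theorem}

\begin{proof}
Taking $u=\eps^{-1/a}$ shows that $\Lambda_F(\eps)=\Omega(\eps^{-1+2/a})$. Theorem~\ref{thm:upper} with arbitrarily small $\gamma$ then gives the upper bound. Since $\Lambda_F(\eps)\le1/F(-u_\eps)$, we also have $u_\eps\to\infty$. For the lower bound, use Theorem~\ref{thm:lower} with $u=u_\eps$ and $L=\min\{\sqrt{u_\eps},\mu/(2T)\}$. Then $L\to\infty$ and $L/u_\eps\to0$.
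\end{proof}

\begin{corollary}[Fermi--Dirac filter]\label{cor:FD}
For the Fermi--Dirac profile, $u_\eps\sim\ln(1/\eps)$, and in the regime of Eq.~\eqref{eq:regime},
\begin{equation}
n_F(\eps)=(1+o(1))\,\frac V{T^2\,\eps\ln^2(1/\eps)} .
\end{equation}
The same formula holds up to absolute constant factors whenever $0<\mu\le V/4$, $T\ln(1/\eps)\le V/4$, and $\eps$ is below an absolute constant.
\end{corollary}

\begin{proof}
Put $\ell=\ln(1/\eps)$ and $D(u)=u^2(F(-u)+\eps)$, and fix $\delta\in(0,1)$. For $1\le u\le(1-\delta)\ell$ we have $D(u)\ge\eps^{1-\delta}/2$, which is much larger than $\eps\ell^2$. For all $u$ we have $D(u)\ge\eps u^2$, and $D((1+\delta)\ell)\sim(1+\delta)^2\eps\ell^2$. Hence $u_\eps\sim\ell$ and $\Lambda_F(\eps)\sim1/(\eps\ell^2)$. The last claim follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with $u=\ell$ and $L=0$.
\end{proof}

The same calculation gives $\Lambda_F(\eps)\sim1/(2\eps\ln(1/\eps))$ for the Gaussian profile. For the Student profile, $F(-u)\sim cu^{-a}$, and $\Lambda_F(\eps)=\Theta(\eps^{-1+2/a})$ when $a>2$. When $1<a\le2$, $\Lambda_F$ is bounded and Theorem~\ref{thm:upper} gives $VT^{-2}\eps^{-o(1)}$ copies. In this family the precision cost becomes polynomial exactly when the tail exponent exceeds two.

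\section{Filtered States and Heavier Tails}
\label{sec:variants}

\subsection{Keeping the filtered state}

The protocol of~\cite{YMWL} also returns the test register. Let $g_T$ be the logistic density of scale $T$ and let $K_q=\sqrt{g_T(q\I-C)}$. With the position $q$ measured in eigenvalue units, the ideal instrument has the two branches
\begin{equation}\label{eq:instrument}
\rho\longmapsto\int_{q>\mu}K_q\rho K_q\,dq,\qquad
\rho\longmapsto\int_{q\le\mu}K_q\rho K_q\,dq .
\end{equation}
Define $n_{\rm inst}(\eps)$ as in Definition~\ref{def:cost}, with this instrument as the target and half the diamond norm as the error.

\begin{theorem}[Cost of the Fermi--Dirac instrument]\label{thm:instrument}
For $T\le\mu\le V/4$ and $\eps\le10^{-4}$,
\begin{equation}
\frac{(V-2\mu)(1-25\sqrt\eps)^2}{16\,T^2\eps}\ \le\ n_{\rm inst}(\eps)\ =\ O\Bigl(\frac V{T^2\eps}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
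For the upper bound, prepare a control mode with wavefunction $\sqrt{g_T}$, apply $e^{-i\hat p\otimes S_j/n}$ for $j=1,\dots,n$, and threshold the position. This is the circuit of~\cite{YMWL} with the generator of Proposition~\ref{prop:center}. Since $S$ is supported on the range of $Q$ and $\|Q\Omega\|^2\le V$, Taylor's formula gives
\[
\bigl\|\bra\Omega e^{-i\theta S}\ket\Omega-e^{-i\theta C}\bigr\|\le V\theta^2 .
\]
For a pure input, possibly entangled with a reference, consider the component of the output in which all copies remain in $\ket\Omega$. It is within
\[
\delta=\frac Vn\,\bigl\|\hat p^{\,2}\sqrt{g_T}\bigr\|=O\Bigl(\frac V{nT^2}\Bigr)
\]
of the ideal output vector. After the copies are discarded, the other components add a positive operator of trace at most $2\delta$. The error is therefore at most $2\delta$.

For the lower bound, take the covariant instrument from Proposition~\ref{prop:reduction}, with branches $\mathcal N_+$ and $\mathcal N_-$. Use the instance~\eqref{eq:instance} with $x=\mu-\Delta/2$, $y=\mu+\Delta/2$ and $\Delta=T\sqrt\eps$. Put
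\[
\mathcal N(Z)=(\mathcal N_+-\mathcal N_-)(Z\otimes\sigma_C^{\otimes n}),\qquad
\mathsf E_\pm=\mathcal N_\pm^\dagger(P).
\]
Covariance gives
\[
[A_j,\mathcal N(Z)]=\mathcal N([A_j,Z])+(\mathcal N_+-\mathcal N_-)\bigl(Z\otimes[\widehat A_j,\sigma_C^{\otimes n}]\bigr).
\]
Set $Z=\ket{e_j}\!\bra{e_0}$, take the trace against $P$, and sum over $j$. With the vectors of Eq.~\eqref{eq:vectors},
\[
\frac\Delta y\bra\alpha(\mathsf E_+-\mathsf E_-)\ket\xi
=\sum_{j=1}^r\Bigl(\Tr P\mathcal N(\ketbra{e_j})-\Tr P\mathcal N(\ketbra{e_0})-\bra{e_j}\mathcal N(\ket{e_j}\!\bra{e_0})\ket{e_0}\Bigr).
\]
For the ideal instrument, the three terms equal $\tanh(\Delta/4T)$, $0$ and $0$. The last vanishes because $g_T(q-x)g_T(q-y)$ is symmetric about $\mu$. Each term is reproduced to within $2\eps$, so the right side has modulus at least
\[
r\bigl(\tanh(\sqrt\eps/4)-6\eps\bigr)\ge\tfrac14r\sqrt\eps\,(1-25\sqrt\eps).
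\]
The ideal instrument never moves $e_0$ into the range of $P$, so $\bra\alpha(\mathsf E_++\mathsf E_-)\ket\alpha\le\eps$. Also $\mathsf E_\pm\succeq0$ and $\mathsf E_++\mathsf E_-\preceq\I$. By Cauchy--Schwarz, the left side has modulus at most $(\Delta/y)\sqrt{\eps rny}$. Comparing the two bounds and using $ry\ge V-2\mu$ completes the proof.
\end{proof}

\subsection{A Cauchy filter with logarithmic precision cost}

Replace the Fermi--Dirac entropy in the variational problem of~\cite{YMWL} by a barrier:
\begin{equation}
\max_{0\prec M\prec\I}\ \Tr(CM)+\frac T\pi\Tr\ln\sin(\pi M)\qquad\text{subject to}\qquad\Tr M=k,
\end{equation}
where $0<k<\dim\mathcal H$. The objective is strictly concave, and stationarity reads $C-\mu\I+T\cot(\pi M)=0$. The unique optimizer is thus
\begin{equation}\label{eq:arctan}
M=\frac\I2+\frac1\pi\arctan\frac{C-\mu\I}T ,
\end{equation}
with $\mu$ fixed by the trace. This is the effect of the event $q>\mu$ when $q=\lambda+TZ$, where $\lambda$ is a Born-rule eigenvalue of $C$ and $Z$ is an independent standard Cauchy variable.

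\begin{theorem}[Cauchy measurement]\label{thm:cauchy}
There is a protocol using $n$ copies whose outcome, for every data set and test state, is within total variation distance $2e^{-nT^2/4}$ of $\lambda+TZ$. Hence $\lceil4T^{-2}\ln(2/\eps)\rceil$ copies implement Eq.~\eqref{eq:arctan} with error $\eps$ for all thresholds at once. If $\Tr C=V$ is known exactly, $\lceil4VT^{-2}\ln(2/\eps)\rceil$ copies suffice.
\end{theorem}

\begin{proof}
If $\Tr C=V$ is known, put $\tau=V$ and $H_j=S_j$. Otherwise put $\tau=1$ and $H_j=S_j\pm(\I-Q_j)$, with independent uniform signs. Choose $\theta\in(0,\pi/2)$ with $\tan(\theta/2)=T/(2\tau)$, and let $R_j=e^{-i\theta H_j}$. In both cases
\[
B\coloneqq\E\bra\Omega R_j\ket\Omega=\bigl(1-\tau(1-\cos\theta)\bigr)\I-i\sin\theta\;C .
\]
Sample a classical Poisson process $(L_p)_{p\ge0}$ of rate $\beta=1/\sin\theta$. For $s\ge0$,
\begin{equation}\label{eq:semigroup}
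\E\,B^{L_s}=e^{\beta s(B-\I)}=e^{-sT/2}\,e^{-isC}.
\end{equation}

Suppose first that the supply of copies is unlimited. Prepare a control mode with momentum wavefunction $\varphi(p)=\sqrt T\,e^{-pT/2}$ on $p\ge0$. Controlled on $p$, apply
\[
U_p=R_1R_2\cdots R_{L_p},
\]
and measure the position $q$. The copy with the largest index acts first. With this order the common factors cancel:
\[
U_p^\dagger U_{p+s}=R_{L_p+1}\cdots R_{L_{p+s}} .
\]
Each copy occurs at most once in this product, so its averaged partial expectation is given by Eq.~\eqref{eq:semigroup}. Since $e^{-is\hat q}$ translates momentum by $s$, a test state $\rho$ gives
\[
\E\,e^{-isq}=\int_0^\infty\varphi(p)\varphi(p+s)\,dp\;\,e^{-sT/2}\Tr(\rho\,e^{-isC})=e^{-sT}\Tr(\rho\,e^{-isC})
\]
for all $s\ge0$. This identifies the law of $q$ as exactly that of $\lambda+TZ$.

Now replace $L_p$ by $\min\{L_p,n\}$. The final state changes only at momenta with $L_p>n$, whose expected weight is $(\beta/(\beta+T))^{n+1}$. By Jensen's inequality, the total variation error is at most twice the square root of this quantity. Since $T\le\tau\le1$, we have $\beta\le5\tau/(4T)$, and so $1+T/\beta\ge e^{T^2/(2\tau)}$. The error is at most $2e^{-nT^2/(4\tau)}$.
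\end{proof}

The decay exponent of the Cauchy density is the largest for which such a result can hold.

\begin{corollary}[Lighter noise has polynomial cost]\label{cor:pointer}
Let $Z$ have a fixed density that is $O(|z|^{-b})$ for some $b>2$. Suppose that $n$ copies suffice to sample $\lambda+TZ$ within total variation distance $\eps$ for all test states and all data with $\Tr C\le V$. If $\eps$ is sufficiently small and $T\eps^{-1/b}\le V/6$, then $n=\Omega(VT^{-2}\eps^{-1+2/b})$.
\end{corollary}

\begin{proof}
Fix $L$ with $\Pr(|Z|\le L)\ge3/4$, and accept when $|q-T|\le LT$. This implements a continuous filter with error $\eps$. Apply Propositions~\ref{prop:reduction} and~\ref{prop:leak} with $y=T$ and $x=T+T\eps^{-1/b}$. Then $g_y\ge3/4-\eps$, $g_x=O(\eps)$ and $ry\ge V/2$.
\end{proof}

\section{Comparison with Existing Methods}
\label{sec:comparison}

The cost depends on whether a protocol must return an evolved state, a filtered state, or only an outcome. Table~\ref{tab:comparison} is arranged accordingly.

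\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{m{4.6cm}m{5cm}m{4.6cm}}
\hline
Result & Output & Copies\\
\hline
State exponentiation~\cite{LMR,Kimmel,Go} & Evolution $e^{-it\rho}$ & $\Theta(t^2/\eps)$\\
Programmable test~\cite{Chabaud} & Projection onto a pure program, one-sided error & $\Theta(1/\eps)$\\
Thermal circuit~\cite{LW,YMWL} & Fermi--Dirac outcome and state & $O(1/(T^2\eps))$\\
Theorem~\ref{thm:instrument} & Fermi--Dirac outcome and state & $\Theta(V/(T^2\eps))$\\
Corollary~\ref{cor:FD} & Fermi--Dirac outcome & $\sim V/(T^2\eps\ln^2(1/\eps))$\\
Theorem~\ref{thm:cauchy} & Arctangent outcomes, all thresholds & $O(T^{-2}\ln(1/\eps))$\\
\hline
\end{tabular}
\caption{Copies consumed in one run. Each new bound holds in the parameter range of the cited statement.}
\label{tab:comparison}
\end{table}

\paragraph{The thermal circuit.}
Ref.~\cite{YMWL} writes $T=T_1T_2$, where $T_1$ is the width of the control state, and states a cost of $O(1/(T_2^2\eps))$ rounds. Theorem~\ref{thm:instrument} shows that the implicit constant must grow at least as $T_1^{-2}$, so we quote the bound at $T_1=1$. That circuit subtracts the mean with a second swap of opposite sign. Proposition~\ref{prop:center} merges the two swaps and gains the factor $V$, which matters when the data cluster near their mean.

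\paragraph{Lower bounds.}
The bounds of~\cite{Kimmel,Go} require a quantum output. Theorem~\ref{thm:cauchy} shows that their $1/\eps$ dependence does not hold for spectral measurements in general. The closest results for a classical output are on programmable projective measurements~\cite{FDF,Chabaud}. Their one-sided error $1/(n+1)$ is the equality case of Eq.~\eqref{eq:leak} with $r=y=g_y=1$ and $x=0$. Our proof is a Cram\'er--Rao argument using the right logarithmic derivative of Yuen and Lax~\cite{YL}. The phase averaging in Proposition~\ref{prop:reduction} is familiar from pseudorandom states~\cite{JLS}, and random purification~\cite{TWZ,PSTW} gives related reductions.

\paragraph{Upper bounds.}
Simulating singular value transformation~\cite{GSLW} with copies~\cite{WZ} gives $1/(T^2\eps)$ up to additional logarithmic factors. Without its selectors, $nJ_n$ is a Jucys--Murphy element, whose spectral distribution is central in~\cite{Biane}. Iterated bias reduction for smooth matrix functions is an established statistical technique~\cite{Kolt}. The extra requirement here is that the response be a probability, as in Bernoulli factories~\cite{KO,NP}. Virtual state exponentiation~\cite{Wada} achieves logarithmic precision cost by using signed postprocessing, and so does not implement a measurement in this sense. The cancellation in Theorem~\ref{thm:cauchy} follows the idea of Sz.-Nagy's unitary dilation of a contraction~\cite{Nagy}.

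\section{Discussion and Outlook}
\label{sec:discussion}

In the regime of Corollary~\ref{cor:FD}, the copy cost of a Fermi--Dirac measurement can be reduced by a factor of order $\ln^2(1/\eps)/V$ and no further. A better power of $\eps$ requires a filter with a heavier tail. Such a filter gives more weight to small eigenvalues, which is costly under a fixed trace budget in high dimension. Our results compare the cost of realizing given filters at a given temperature. They do not say which filter is best for a particular PCA task.

Two restrictions on the lower bounds should be kept in mind. First, a protocol that can invert the data-loading unitary can block encode $C$ and use the methods of~\cite{GSLW}, which lie outside the copy model. Second, the bounds concern an accept-or-reject outcome, as needed for a decision on a single test state. If many copies of the test state are available and only the mean score is wanted, one may average the unclipped response $Y$. Its bias is $O(\kappa^R)$ for any fixed $R$, and it is not subject to Theorem~\ref{thm:lower}.

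We have not determined the leading constant for the instrument, or for thresholds comparable to $V$. The range $T\ln(1/\eps)\gtrsim V$, in which the whole spectrum lies within the transition region of the filter, is also left open. Finally, we have counted copies only. It would be useful to attain Corollary~\ref{cor:FD} with a circuit that, like the thermal circuit, stores one copy at a time.

\end{document}
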